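# How Much Learning Can Escape the Constancy Tests of Non-Contingent Success?

Claude

*Autonomous unpublished manuscript*

## CHAPTER 1. INTRODUCTION

This paper concerns the limits of a method, due to Yellott (1965), for deciding whether subjects learn from their correct predictions. The experimenter makes every prediction correct and checks whether the response statistics remain constant. We ask how far a model can be from all models in which success has no effect, if it passes such checks and its response probability is a martingale. For statistics of any fixed length we find the exact order of growth of the largest possible distance, measured by relative entropy over $n$ trials.

Throughout, the task is binary prediction and the schedule is non-contingent success with $\delta=1$, so that the outcome always agrees with the response. Let $A_t=1$ if response $a_1$ is made on trial $t$, and $A_t=0$ otherwise. Put $R_t=A_1+\dots+A_t$, and let $\mathcal F_t$ be generated by the first $t$ responses.

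Everything that a learning model predicts for this schedule is contained in the law $P$ of the sequence $(A_t)$, so we call any such law a *model*. For words $h,w$ of zeros and ones, $P(h)$ is the probability that the responses begin with $h$, and $P(h{*}w)=P(h0w)+P(h1w)$.

### Static Models and Constancy Predictions

Let $B_x$ be the law of Bernoulli trials with parameter $x$. If a success never changes the state of learning, each subject keeps a fixed response probability.

**Definition.** A model $Q$ is *static* if $Q=\int B_x\,d\mu(x)$ for some distribution $\mu$ on $[0,1]$.

The $N$ element pattern model is static, with $\mu$ concentrated on $0,1/N,\dots,1$. The linear and random trial increment models are in general not static. All three predict a flat mean learning curve, and they do so after any history, because their response probabilities are martingales. Yellott separated them by the probability of an alternation, $A_t\ne A_{t+1}$. This is constant in the first model and decreases geometrically in the other two.

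His test can be strengthened in two ways. One can examine longer strings of responses, and one can condition on the subject's history.

**Definition.** A model is *conditionally constant of order $k$* if

$$P(h{*}w)=P(hw)\tag{1.1}$$

for every word $h$, including the empty word, and every word $w$ of length $k$. We denote this class by $\mathcal C_k$.

Thus, after any history, the next $k$ responses have the same distribution whether or not one more success trial comes first. The class $\mathcal C_1$ consists of the models for which $p_t=P(A_t=1\mid\mathcal F_{t-1})$ is a martingale. It contains Yellott's $c$-$\theta$-$N$ models and his marginally constant two-operator models.

**Definition.** A model is *group constant of order $k$* if it belongs to $\mathcal C_1$ and the distribution of $(A_t,\dots,A_{t+k-1})$ does not depend on $t$. We denote this class by $\mathcal G_k$.

Both families of classes decrease with $k$, and both contain the static models. Summing (1.1) over histories shows that $\mathcal C_k\subset\mathcal G_k$. The class $\mathcal G_2$ consists exactly of the members of $\mathcal C_1$ that pass Yellott's alternation test.

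We measure the learning that these tests leave undetected by

$$d_n(P)=\inf_{Q\text{ static}}\ \sum_{|h|=n}P(h)\log\frac{P(h)}{Q(h)},\qquad D_n(\mathcal K)=\sup_{P\in\mathcal K}d_n(P).\tag{1.2}$$

Logarithms are natural. The quantity $d_n(P)$ is the expected advantage in log likelihood, per subject, of the true model over its best static rival.

Our result is as follows. The sign $\asymp$ means that the ratio of the two sides eventually lies between positive constants, which may depend on $k$.

**Theorem.** *For fixed $k$, as $n\to\infty$,*

$$D_n(\mathcal C_1)\asymp n,\tag{1.3}$$

$$D_n(\mathcal G_k)\asymp\sqrt n\qquad(k\ge2),\tag{1.4}$$

$$D_n(\mathcal C_k)\asymp(\log n)^2\qquad(k=2,3),\tag{1.5}$$

$$\frac12\le\liminf\frac{D_n(\mathcal C_k)}{\log n}\le\limsup\frac{D_n(\mathcal C_k)}{\log n}\le\frac12+\frac{2}{\lfloor k/2\rfloor-1}\qquad(k\ge4).\tag{1.6}$$

The alternation test therefore reduces the possible discrepancy from $n$ to $\sqrt n$, and no group constancy test of fixed length improves this order. Conditioning the same test on the history reduces the discrepancy to $(\log n)^2$. Strings of length three leave this order unchanged, while strings of length four remove one logarithm. No fixed length brings the coefficient of the remaining logarithm below $\frac12$.

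### Previous Research

Marginal constancy was studied by Norman and Yellott (1966). Yellott (1965, 1969) derived the alternation predictions and found the $N$ element model superior in an experiment. His 1965 report also proves a geometric bound on alternations for marginally constant two-operator models. These results compare specified families. They do not say what can be concluded about an arbitrary model that passes the test.

In probability theory the members of $\mathcal C_1$ are called conditionally identically distributed (Berti, Pratelli, and Rigo, 2004). They underlie the martingale posteriors of Fong, Holmes, and Walker (2023); see Fortini and Petrone (2024) for a review. The closest earlier result is that of Kallenberg (1988, Proposition 2.1), who showed that a stationary sequence of this kind is exchangeable. With de Finetti's theorem, this says that a model belonging to *every* $\mathcal G_k$ is static.

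Polson and Zantedeschi (2026) discuss the failure of the martingale condition to determine predictions several steps ahead. They also give a non-exchangeable martingale that records the order of the early observations, a device which appears in another form in our last example. The finite de Finetti theorems (Diaconis and Freedman, 1980; Gavalakis, Johnson, and Kontoyiannis, 2024) bound distances from static laws, but assume that the whole observed sequence is exchangeable. We know of no earlier determination of (1.2) for the classes between $\mathcal C_1$ and Kallenberg's case.

Chapter 2 proves the upper bounds in the theorem. Chapter 3 constructs the examples that give the lower bounds. Appendices A and B establish the auxiliary results used in Chapter 2.

## CHAPTER 2. SOME CONSEQUENCES OF THE CONSTANCY PREDICTIONS

Comparison with $B_{1/2}$ gives $d_n(P)\le n\log2$, which is the upper bound in (1.3). For the other bounds we use the limit $\xi$ of the martingale $p_t$, which satisfies $p_t=E(\xi\mid\mathcal F_{t-1})$.

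In a static model the responses are Bernoulli trials with parameter $\xi$. Conditional constancy preserves a finite part of this property. Appendix A shows that, for $P\in\mathcal C_k$,

$$E[(A_t-\xi)\,q(\xi)\mid\mathcal F_{t-1}]=0\tag{2.1}$$

whenever $q$ is a polynomial of degree at most $k-1$. The coefficients of $q$ may depend on the first $t-1$ responses.

### A Common Bound

We first show that, for $P\in\mathcal C_1$ and $a>0$,

$$d_n(P)\le\tfrac12\log n+\log2+2a+J+J^*,\qquad J=\sum_{t=1}^nE\Big[(\xi-A_t)\log\Big(\xi+\frac an\Big)\Big].\tag{2.2}$$

Here $J^*$ is $J$ with the two responses interchanged. Our classes are invariant under this interchange, so any bound on $J$ over a class also applies to $J^*$.

Let $Q_0$ be the static model whose mixing distribution is Beta$(\frac12,\frac12)$ (Krichevsky and Trofimov, 1981). For every word of length $n$,

$$Q_0(h)\ge\frac1{2\sqrt n}\max_xB_x(h)$$

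(Willems, Shtarkov, and Tjalkens, 1995, Lemma 1). Let $H$ be the binary entropy function. The entropy of the first $n$ responses is $\sum_tEH(p_t)$, which is at least $nEH(\xi)$ by concavity. Taking $y=(n\xi+a)/(n+2a)$, we obtain

$$d_n(P)\le\log(2\sqrt n)-E[R_n\log y+(n-R_n)\log(1-y)]-nEH(\xi).$$

If $R_n$ is replaced by $n\xi$, the last two terms become

$$nE\Big[\xi\log\frac\xi y+(1-\xi)\log\frac{1-\xi}{1-y}\Big]\le n\log\Big(1+\frac{2a}n\Big)\le2a.$$

Since $E(n\xi-R_n)=0$, the correction for this replacement is exactly $J+J^*$. This proves (2.2).

### Group Constancy

Suppose $P\in\mathcal G_2$. For $s<t$, (2.1) gives $E(A_sA_t)=E(A_s\xi)$. In particular $E(A_s\xi)=E(A_sA_{s+1})$, which does not depend on $s$. Its value is $E\xi^2$, because

$$E(A_s\xi)-Ep_s^2=E[A_s(\xi-p_s)]\to0.$$

It follows that

$$E[(A_s-\xi)(A_t-\xi)]=0\quad(s\ne t),\qquad E(A_t-\xi)^2=E[\xi(1-\xi)]\le\tfrac14.\tag{2.3}$$

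Take $a=\sqrt n$ in (2.2), and write $f(x)=\log(x+n^{-1/2})$. For $x,y\ge0$,

$$|f(x)-f(y)|\le\log(1+\sqrt n\,|x-y|)\le(\sqrt n\,|x-y|)^{1/2}.$$

The first trial contributes $O(\log n)$ to $J$. Divide the others into blocks $T<t\le\min(2T,n)$, where $T=1,2,4,\dots$. Within a block, (2.1) allows us to subtract $f(R_T/T)$ from $f(\xi)$. By (2.3) and the Cauchy–Schwarz inequality, the block contributes at most

$$\frac{\sqrt T}2\Big(\sqrt n\,E\Big|\xi-\frac{R_T}T\Big|\Big)^{1/2}\le\frac{\sqrt T}2\Big(\frac{\sqrt n}{2\sqrt T}\Big)^{1/2}\le(nT)^{1/4}.$$

The sum over blocks is $O(\sqrt n)$. This proves the upper bound in (1.4).

### Conditional Constancy

The main difficulty in (2.2) is that $\xi$ may be very small. We handle all sizes of $\xi$ at once by counting $a_1$ responses in place of trials, as in inverse binomial sampling (Haldane, 1945). Let $\sigma_j$ be the trial of the $j$th such response, with $\sigma_j=\infty$ if there is none. Appendix B proves that

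$$E[(\xi\sigma_j-j)^2;\ \sigma_j\le n]\le j\qquad(P\in\mathcal C_2),\tag{2.4}$$

$$E[(\xi\sigma_j-j)^4;\ \sigma_j\le n]\le9j^2\qquad(P\in\mathcal C_4).\tag{2.5}$$

Let $P\in\mathcal C_k$ with $k\ge2$, and take $a=1$. Put $r=1$ if $k\le3$ and $r=3$ if $k\ge4$. Define

$$\rho(u)=\int_0^u\frac{v^r}{1+v}\,dv\quad(u>-1),\qquad u_t=\frac{(\xi+1/n)\,t}{R_{t-1}+1}-1.$$

Since $r$ is odd, $\rho\ge0$. Also $\log(1+u)+\rho(u)$ is a polynomial of degree $r$. Hence $\log(\xi+1/n)+\rho(u_t)$ is a polynomial in $\xi$ to which (2.1) applies. Therefore

$$J=\sum_{t=1}^nE[(A_t-\xi)\rho(u_t)]\le\sum_{t=1}^nE[A_t\rho(u_t)]=\sum_{j=1}^nE[\rho(v_j);\ \sigma_j\le n],$$

where

$$v_j=\frac{\xi\sigma_j-j}{j}+\frac{\sigma_j}{nj}.$$

Fix $0<\varepsilon\le\frac12$. If $1+v_j\ge\varepsilon$, then $\rho(v_j)\le v_j^{r+1}/\varepsilon$. Otherwise $\xi\sigma_j<\varepsilon j$, and $\rho(v_j)\le-\log(1+v_j)\le\log n$, because $\sigma_j\ge j$. Thus

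$$J\le\frac1\varepsilon\sum_{j=1}^nE[v_j^{r+1};\ \sigma_j\le n]+(\log n)\sum_{j=1}^nP(\sigma_j\le n,\ \xi\sigma_j<\varepsilon j).\tag{2.6}$$

For $k=2,3$, take $\varepsilon=\frac12$. By (2.4), the $j$th term of each sum is at most $4/j$. So $J=O((\log n)^2)$, which gives the upper bound in (1.5).

For $k\ge4$, (2.5) bounds the $j$th term of the first sum by $8(9j^{-2}+j^{-4})\le80j^{-2}$. Let $z_j(\varepsilon)$ be the supremum of the $j$th probability in (2.6) over all $n$ and all $P\in\mathcal C_k$. Then (2.2) and (2.6) give

$$\limsup_{n\to\infty}\frac{D_n(\mathcal C_k)}{\log n}\le\frac12+2\sum_{j\ge1}z_j(\varepsilon).$$

Appendix B shows that

$$\limsup_{\varepsilon\to0}\ \sum_{j\ge1}z_j(\varepsilon)\le\frac1{\lfloor k/2\rfloor-1}.\tag{2.7}$$

The upper bound in (1.6) follows.

## CHAPTER 3. MODELS THAT PASS THE CONSTANCY TESTS

We now construct a model for each lower bound. The example for $\mathcal C_3$ is a single model that serves for all $n$. The other examples depend on $n$, which is always taken sufficiently large.

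Two observations will be used repeatedly. First, let $U_1,\dots,U_r\in\mathcal F_n$ be disjoint, with $Q(U_i)\le q_i$ for every static $Q$. Then

$$d_n(P)\ge\sum_iP(U_i)\log\frac1{q_i}-\log(r+1).\tag{3.1}$$

Indeed, relative entropy cannot increase when we pass to the partition formed by the $U_i$ and the complement of their union. This partition has entropy at most $\log(r+1)$.

Second, let $U(T,s)$ be the event that $R_T\ge s$ and that all responses on trials $T+1,\dots,n$ are zero. For static $Q$,

$$Q(U(T,s))\le(T/n)^s.\tag{3.2}$$

This holds because, given $R_n=i$, the positions of the ones form a uniformly chosen subset. They all lie in the first $T$ trials with probability at most $(T/n)^i$.

### Marginal Constancy Alone

Put $T=\lfloor n/2\rfloor$. Let the first $T+1$ responses be independent and fair, and let the last of them be repeated forever. The response probability is a martingale, and $P(U(T,T/2))\ge\frac14$. By (3.1) and (3.2), $d_n(P)\ge(T/8-1)\log2$. This completes (1.3).

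### Group Constancy of Any Order

Here some subjects with response probability of order $n^{-1/2}$ abandon $a_1$ halfway through the experiment. Changes in other subjects cancel the effect on every group statistic of length $k$.

Fix $k\ge2$, and put

$$T=\lfloor n/2\rfloor,\qquad\varepsilon=T^{-1/2},\qquad x_i=\varepsilon+\frac i{2k}\quad(0\le i\le k-1).$$

Let $Q$ be the equal mixture of the $3k$ laws $B_{x_i-\varepsilon},B_{x_i},B_{x_i+\varepsilon}$.

We define distributions $\lambda_i$ on words of length $T$. Let $\lambda_0$ be $B_{x_0}$ conditioned on the last $k$ responses being zero. For $i\ge1$, let $\lambda_i$ be $B_{x_i}$ conditioned on that event and on $|R_T-Tx_i|\le2\sqrt T$. The conditioning events have probabilities bounded away from zero, by Chebyshev's inequality applied to the first $T-k$ trials. For $i\ge1$ and $h$ in the support of $\lambda_i$,

$$\log\frac{B_{x_i\pm\varepsilon}(h)}{B_{x_i}(h)}=\pm\frac{\varepsilon(R_T-Tx_i)}{x_i(1-x_i)}+O(T\varepsilon^2)=O(1).$$

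Consequently there is $b>0$, depending only on $k$, such that

$$b\lambda_i(h)\le B_{x_i}(h)\quad(i\ge0),\qquad b\lambda_i(h)\le B_{x_i\pm\varepsilon}(h)\quad(i\ge1).\tag{3.3}$$

Put $\gamma=b/(3k2^k)$. For $|h|=T$ and any word $g$, define

$$P(hg)=Q(hg)+\gamma\sum_{i=0}^{k-1}(-1)^i\binom{k-1}i\lambda_i(h)\big[B_{x_i+\varepsilon}(g)-2B_{x_i}(g)+B_{x_i-\varepsilon}(g)\big].\tag{3.4}$$

By (3.3), each negative term is dominated by a different component of $Q$. Since $x_0-\varepsilon=0$, we have

$$P(hg)\ge\gamma\lambda_0(h)B_0(g)\ge0.\tag{3.5}$$

The bracket in (3.4) vanishes when $|g|\le1$. So $P$ is a probability law, and it agrees with $Q$ on the first $T+1$ trials. This agreement gives (1.1) at order one for histories shorter than $T$. For all other histories, each term of (3.4) satisfies (1.1) separately. Hence $P\in\mathcal C_1$.

Now consider a word $w$ placed on $k$ consecutive trials, and let $w'$ be the part that falls after trial $T$. If $w'$ is empty, $P$ and $Q$ give this event the same probability. Otherwise the earlier part of $w$ falls on trials where every $\lambda_i$ produces zeros. The difference between the two probabilities is then either zero or

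$$\gamma\sum_{i=0}^{k-1}(-1)^i\binom{k-1}i\psi(x_i),\qquad\psi(x)=B_{x+\varepsilon}(w')-2B_x(w')+B_{x-\varepsilon}(w').$$

This is a difference of order $k-1$ of a polynomial of degree at most $k-2$, so it also vanishes. Thus $P\in\mathcal G_k$.

Under $\lambda_0$, the count $R_T$ is binomial with mean asymptotic to $\sqrt T$. By (3.5), $P(U(T,\sqrt T/2))\ge\gamma/2$. Equations (3.1) and (3.2) give

$$d_n(P)\ge(\gamma\sqrt T/4-1)\log2,$$

which completes (1.4).

### Conditional Constancy of Order Three

This example is a Pólya urn that occasionally fixates. The state is either a pair $(\alpha,\beta)$, initially $(1,1)$, or permanent fixation on one response. In state $(\alpha,\beta)$ the response is 1 with probability $\alpha/(\alpha+\beta)$. A response of 1 adds one to $\alpha$, and a response of 0 adds one to $\beta$.

After this update on each of the trials $T=1,8,64,\dots$, an urn state undergoes a further transition. With $s=\alpha+\beta$, it fixates on 0, fixates on 1, or becomes $(2\alpha+1,2\beta+1)$, with respective probabilities

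$$\eta_0=\frac{\beta(\beta+1)}{s(s+1)(2\alpha+1)},\qquad\eta_1=\frac{\alpha(\alpha+1)}{s(s+1)(2\beta+1)},\qquad\eta=\frac{2\alpha\beta(2s+3)}{s(2\alpha+1)(2\beta+1)}.$$

Direct calculation gives

$$\eta_1+\eta\,\frac{2\alpha+1}{2s+2}=\frac\alpha s,\qquad\eta_0+\eta\,\frac{2\beta+1}{2s+2}=\frac\beta s,\qquad\eta\,\frac{(2\alpha+1)(2\beta+1)}{(2s+2)(2s+3)}=\frac{\alpha\beta}{s(s+1)}.\tag{3.6}$$

The first two identities show that the three probabilities sum to one.

Associate with each state a measure $\mu$: the Beta$(\alpha,\beta)$ distribution for an urn, and the point mass at 0 or 1 for a fixated state. By (3.6), the extra transition preserves in expectation the integrals of $x$, $1-x$, and $x(1-x)$. It also preserves that of $x^2(1-x)$, because for both beta distributions this integral is $(\alpha+1)/(s+2)$ times that of $x(1-x)$. It therefore preserves the integral of every cubic polynomial.

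The ordinary update multiplies $\mu$ by $x$ or $1-x$ and divides by the probability of the response just made. Induction on $|w|$ now shows that, given the past and the present state, the next responses form $w$ with probability $\int B_x(w)\,d\mu$ whenever $|w|\le4$. Summing over the first of four responses, and then averaging over states, proves that $P\in\mathcal C_3$.

We next estimate the chance of fixation at $T=8^i$. Just before the extra transition, an urn state has $s\le3T$. This is true at $T=1$, and the next value is $2s+2+7T\le24T$. Hence

$$\eta_0\ge\frac{(\beta/s)^2}{7T}.$$

Let $y_T$ be the mean of $\mu$ at that moment. By (2.3), $R_t/t\to\xi$ in mean square. Every later response has conditional mean $y_T$, so $y_T$ is the conditional expectation of $\xi$ given all responses and states so far. Therefore

$$E(\xi-y_T)^2\le E(\xi-R_T/T)^2\to0.$$

Now $E\xi=P(1)=\frac12$ and $E\xi^2=P(11)=\frac13$. Chebyshev's inequality gives $P(\frac16<\xi<\frac56)\ge\frac14$. Thus for $T$ at least some $T_0$, with probability at least $\frac15$ we have both $R_T\ge T/6$ and $\frac16<y_T<\frac56$. On this event the state is an urn with $\beta/s>\frac16$. It follows that

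$$P(U(T,T/6))\ge\frac1{1260\,T}\qquad(T_0\le T=8^i\le n).$$

These events are disjoint, since $T/6\le R_n\le T$ on $U(T,T/6)$. By (3.1) and (3.2),

$$d_n(P)\ge\frac1{7560}\sum_{T_0\le8^i\le n}\log\frac n{8^i}-O(\log\log n).$$

The right side has order $(\log n)^2$. As $\mathcal C_3\subset\mathcal C_2$, this completes (1.5).

### Conditional Constancy of Any Order

In the last example the order of the early responses selects one of many static models, all of which agree over short periods.

Fix $k$. For an integer $T\ge2$ put

$$M=T+k+1,\qquad\kappa=\frac1{2TM^22^T}.$$

Choose the largest $T$ for which $\kappa\ge(\log n)/\sqrt n$. Then

$$T\log2=\tfrac12\log n-O(\log\log n).\tag{3.7}$$

Let $x(\varphi)=\frac12+T^{-1}\cos\varphi$, and define

$$Q_\varphi=\frac1M\sum_{i=0}^{M-1}B_{x(\varphi+2\pi i/M)}.$$

If $|w|\le T+k$, then $B_{x(\varphi)}(w)$ is a trigonometric polynomial of degree less than $M$. Its average over $M$ equally spaced angles is its constant term. So all the $Q_\varphi$ agree on the first $T+k$ trials.

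Number the words $h$ of length $T$ by $\ell_h=0,\dots,2^T-1$, and set

$$\varphi_h=\frac\pi{4M}+\frac{\pi\ell_h}{M2^{T+1}},\qquad P(hg)=Q_{\varphi_h}(hg).\tag{3.8}$$

This is a probability law, and it agrees with every $Q_\varphi$ on the first $T+k$ trials. That proves (1.1) for histories shorter than $T$. For all other histories, (1.1) holds because $Q_{\varphi_h}$ is static. Thus $P\in\mathcal C_k$.

The $M2^T$ points $x(\varphi_h+2\pi i/M)$ are at least $\kappa$ apart. To see this, reflect the angles into $[0,\pi]$ and divide that interval into $M$ equal cells. Each angle lies in the middle half of a cell, and distinct values of $i$ give distinct cells. Any two of the angles therefore differ by at least $\pi/(M2^{T+1})$. The sine is at least $1/(2M)$ between them, which gives the stated separation.

Let $I_h$ be the set of numbers at distance less than $\kappa/2$ from one of the $M$ points belonging to $h$. These sets are disjoint. Let $U$ be the event that the proportion of ones on trials $T+1,\dots,n$ lies in $I_h$, where $h$ is the word formed by the first $T$ responses. Under $P$, given $h$, the later responses are a mixture of Bernoulli sequences whose parameters are those $M$ points. Hoeffding's inequality gives

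$$P(U)\ge1-2e^{-(n-T)\kappa^2/2}\ge1-1/n.$$

Now consider any $B_x$. If $|x-\frac12|\le3/T$, independence and the disjointness of the $I_h$ give

$$B_x(U)\le\max_hB_x(h)\le e^62^{-T}.$$

Otherwise $U$ requires the later proportion to differ from $x$ by more than $1/T$, so that

$$B_x(U)\le2e^{-2(n-T)/T^2}\le2^{-T}.$$

Hence $Q(U)\le e^62^{-T}$ for every static $Q$. By (3.1) and (3.7),

$$d_n(P)\ge\tfrac12\log n-O(\log\log n).$$

This proves the lower bound in (1.6) and completes the proof of the theorem.

### Conclusions and Discussion

Among group constancy tests of fixed length, Yellott's alternation test already attains the best order of magnitude. A better order requires conditioning on the history. Even then, no test of fixed length can establish that a model is static.

The position is different if the static model is specified to have $N$ elements. Suppose that $P\in\mathcal C_{2N}$, and that its first $2N$ responses have the law of an $N$ element model. By (a.1) below, $\xi$ has the same first $2N$ moments as that model's mixing distribution. Thus

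$$E\Big[\xi(1-\xi)\prod_{i=1}^{N-1}(\xi-i/N)^2\Big]=0,$$

and $\xi$ is confined to $0,1/N,\dots,1$. Every function on these points is a polynomial of degree at most $N$. So the moments determine the law of $\xi$, and (2.1) gives $P(A_t=1\mid\mathcal F_{t-1},\xi)=\xi$. The model $P$ is therefore exactly the given $N$ element model.

Two restrictions should be kept in mind. The theorem concerns only the schedule $\delta=1$. Its upper bounds also assume the martingale property, which a flat group learning curve does not by itself establish. Subjects who lock into periodic patterns of both responses, as some of Yellott's did, fall outside $\mathcal C_1$.

## APPENDIX A

We prove (2.1). Let $P\in\mathcal C_k$, and put

$$Y_t^{(i)}=E(A_tA_{t+1}\cdots A_{t+i-1}\mid\mathcal F_{t-1}),\qquad Y_t^{(0)}=1.$$

By (1.1), $Y_t^{(i)}$ is a bounded martingale in $t$ for each $i\le k$. For $i<k$,

$$Y_t^{(i+1)}=E(A_tY_{t+1}^{(i)}\mid\mathcal F_{t-1}),$$

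and consequently

$$E\big|Y_t^{(i+1)}-p_tY_t^{(i)}\big|\le E\big|Y_{t+1}^{(i)}-Y_t^{(i)}\big|\to0.$$

By induction on $i$, the limit of $Y_t^{(i)}$ is $\xi^i$. Hence

$$Y_t^{(i)}=E(\xi^i\mid\mathcal F_{t-1})\qquad(i\le k).\tag{a.1}$$

For $i\le k-1$ we now have

$$E(A_t\xi^i\mid\mathcal F_{t-1})=E(A_tY_{t+1}^{(i)}\mid\mathcal F_{t-1})=Y_t^{(i+1)}=E(\xi^{i+1}\mid\mathcal F_{t-1}).$$

Linear combinations of these equations give (2.1).

## APPENDIX B

We derive (2.4), (2.5), and (2.7) from one identity. It is an analogue of the identities of Wald (1947), with the limit $\xi$ in place of a Bernoulli parameter.

Let $\Gamma_t$ and $\Gamma'_t$ be the partial sums of two sequences of independent exponential variables with mean one. The sequences are independent of each other and of the responses, and $\Gamma_0=\Gamma'_0=0$. Fix $j$ and $n$, and put

$$\tau=\min(\sigma_j,n),\qquad W=\xi\Gamma_\tau+\Gamma'_{j-R_\tau}.$$

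We claim that, for $P\in\mathcal C_k$ and every polynomial $F$ of degree at most $k$,

$$EF(W)=EF(\Gamma_j).\tag{b.1}$$

For $s\le j$ define $\Phi(x;t,s)=EF(x\Gamma_t+\Gamma'_{j-s})$. This is a polynomial in $x$ of degree at most $k$. The Laplace transform identity

$$\frac1{1+xz}\Big(x+\frac{1-x}{1+z}\Big)=\frac1{1+z}$$

shows that, for $s<j$,

$$\Phi(x;t,s)=x\,\Phi(x;t+1,s+1)+(1-x)\,\Phi(x;t+1,s).$$

Put $q_{t,s}(x)=\Phi(x;t+1,s+1)-\Phi(x;t+1,s)$. Then $xq_{t,s}(x)=\Phi(x;t,s)-\Phi(x;t+1,s)$, so $q_{t,s}$ has degree at most $k-1$. On the event $\{\tau>t\}\in\mathcal F_t$,

$$\Phi(\xi;t+1,R_{t+1})-\Phi(\xi;t,R_t)=(A_{t+1}-\xi)\,q_{t,R_t}(\xi).$$

By (2.1), this increment has expectation zero over that event. Summing over $t<n$ gives $E\Phi(\xi;\tau,R_\tau)=EF(\Gamma'_j)$, which is (b.1).

On $\{\sigma_j\le n\}$ the conditional mean of $W$, given all the responses, is $\xi\sigma_j$. The second and fourth central moments of $\Gamma_j$ are $j$ and $3j^2+6j\le9j^2$. Jensen's inequality and (b.1) now give (2.4) and (2.5).

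For (2.7), let $m=\lfloor k/2\rfloor\ge2$. The Laguerre polynomials $L_i=L_i^{(j-1)}$ are orthogonal under the law of $\Gamma_j$, and satisfy

$$L_i(0)=EL_i(\Gamma_j)^2=\binom{i+j-1}i.$$

Put $L=\binom{m+j}m^{-1}\sum_{i=0}^mL_i$. Then $L(0)=1$, and (b.1) gives

$$EL(W)^2=\binom{m+j}m^{-1}.$$

On the event $\{\sigma_j\le n,\ \xi\sigma_j<\varepsilon j\}$, Markov's inequality shows that $W\le\sqrt\varepsilon$ with conditional probability at least $1-j\sqrt\varepsilon$. Hence, for $\varepsilon<j^{-2}$,

$$z_j(\varepsilon)\,(1-j\sqrt\varepsilon)\min_{0\le x\le\sqrt\varepsilon}L(x)^2\le\binom{m+j}m^{-1}.$$

Thus $\limsup_{\varepsilon\to0}z_j(\varepsilon)\le\binom{m+j}m^{-1}$ for each $j$. By (2.5), $z_j(\varepsilon)\le144/j^2$ whenever $\varepsilon\le\frac12$, so we may pass to the limit under the sum. Finally,

$$\sum_{j\ge1}\binom{m+j}m^{-1}=\frac m{m-1}\sum_{j\ge1}\left[\binom{m+j-1}{m-1}^{-1}-\binom{m+j}{m-1}^{-1}\right]=\frac1{m-1}.$$

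This proves (2.7).

## REFERENCES

Berti, P., Pratelli, L., and Rigo, P. (2004). Limit theorems for a class of identically distributed random variables. *Annals of Probability*, 32, 2029–2052.

Diaconis, P., and Freedman, D. (1980). Finite exchangeable sequences. *Annals of Probability*, 8, 745–764.

Fong, E., Holmes, C., and Walker, S. G. (2023). Martingale posterior distributions. *Journal of the Royal Statistical Society B*, 85, 1357–1391.

Fortini, S., and Petrone, S. (2024). Exchangeability, prediction and predictive modeling in Bayesian statistics. arXiv:2402.10126.

Gavalakis, L., Johnson, O., and Kontoyiannis, I. (2024). Finite de Finetti bounds in relative entropy. arXiv:2407.12921.

Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika*, 33, 222–225.

Kallenberg, O. (1988). Spreading and predictable sampling in exchangeable sequences and processes. *Annals of Probability*, 16, 508–534.

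Krichevsky, R. E., and Trofimov, V. K. (1981). The performance of universal encoding. *IEEE Transactions on Information Theory*, 27, 199–207.

Norman, M. F., and Yellott, J. I., Jr. (1966). Probability matching. *Psychometrika*, 31, 43–60.

Polson, N. G., and Zantedeschi, D. (2026). Martingale posterior predictive coherence: Hausdorff moment hierarchy. arXiv:2603.00661.

Wald, A. (1947). *Sequential Analysis*. New York: Wiley.

Willems, F. M. J., Shtarkov, Y. M., and Tjalkens, T. J. (1995). The context-tree weighting method: basic properties. *IEEE Transactions on Information Theory*, 41, 653–664.

Yellott, J. I., Jr. (1965). *Some effects of noncontingent success in human probability learning*. Technical Report 89, Institute for Mathematical Studies in the Social Sciences, Stanford University.

Yellott, J. I., Jr. (1969). Probability learning with noncontingent success. *Journal of Mathematical Psychology*, 6, 541–575.
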